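# COVER TREE LAPLACIANS CONVERGE AT BOUNDED DEGREE: EIGENVECTOR CASCADING VIA HOMOGENIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Eigenvector cascading places a weighted graph on each level of a cover tree and follows Laplacian eigenvectors from coarse levels to fine ones. The available error bounds for these graphs involve the ratio of cell size to kernel bandwidth, which the method keeps fixed. We prove that the method converges nonetheless.

Let $n$ points be drawn independently from a smooth positive density on a closed connected $d$-manifold. Insert them, in the order drawn, into a dyadic cover tree with the nearest-parent rule, and take the bandwidth to be a fixed multiple, greater than 4, of the scale $h$. The graph at scale $h$ then has $O(h^{-d})$ vertices and bounded degree. Put $\delta=h+\log n/(nh^d)$. With probability $1-O(\delta^\alpha)$, any fixed number of its lowest eigenpairs, with eigenvalues divided by $\sigma h^2$, lie within $O(\delta^\alpha)$ of those of a weighted Laplace–Beltrami operator. Eigenvector errors are measured in mean square. The constants $\alpha,\sigma>0$ are not explicit and depend only on $d$ and the kernel. Consequently, the double cascade follows a single eigenbasis through all scales at which $\delta$ is small. The proof shows that ancestry in a random cover tree is decided early and locally, and then applies quantitative homogenization.

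**Keywords** Cover Tree · Graph Laplacian · Spectral Convergence · Stochastic Homogenization · Eigenvector Cascading.

## 1 Introduction

A kernel graph built on a large data set at a coarse scale has far more edges than its geometry calls for. Mike and Perea [15] remove this redundancy with a cover tree. At each scale the data are collapsed onto one level of the tree, every vertex is weighted by its number of descendants, and nearby vertices are joined. Their *double cascade* lifts Laplacian eigenvectors from one level to the next and projects them onto the new eigenspaces. In their experiments, the resulting bases settle down as the scale decreases.

Their stability theorem does not account for this. Its error contains the relative change in bandwidth between levels and the ratio of cell radius to bandwidth. In the experiments these equal $1/2$ and $1/3$ at every level. Making them small requires taller towers and denser graphs, a cost described in [15, Remark 4] as unavoidable. We show that, for the low spectrum of a random sample from a closed manifold, neither ratio needs to be small.

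### 1.1 Prior Work

Spectral convergence of kernel graphs on an entire sample goes back to Belkin and Niyogi [4], with rates in [8, 10]. In these results the number of neighbors of a vertex tends to infinity. Divol [9] compares empirical and population operators at a fixed bandwidth on much more general spaces, again without collapse.

The closest result for collapsed graphs is due to Burago, Ivanov and Kurylev [7]. They treat an arbitrary $h$-net carrying cell masses, with edge weights proportional to products of masses. For bandwidth $r$, their eigenvalue error contains the term $h/r$. It therefore gives convergence only when the degree diverges.

At bounded degree the local irregularities of a graph do not become small, and the appropriate tool is homogenization. Armstrong and Venkatraman [3] obtain optimal spectral rates for Euclidean Poisson clouds down to the percolation threshold. For a single random greedy net in Euclidean space, qualitative homogenization follows from [2, 12].

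A level of a cover tree is neither of these objects. Its vertices have survived a selection at every finer scale, and its masses count descendants through all of those scales. One edge weight thus depends on an unbounded number of data points and levels. We know of no earlier convergence theorem for these graphs at fixed ratio.

### 1.2 Contribution

We keep the dyadic scales, mass weights and random walk Laplacian of [15], and build the tree by the insertion rule of [5], choosing the nearest admissible parent. The data are independent samples from a smooth positive density $p$ on a closed connected manifold. The bandwidth is a fixed multiple, greater than 4, of the scale.

Theorem 1 shows that, with probability at least $1-C\delta^\alpha$, the first $k$ eigenpairs $(\lambda_j^h,u_j)$ at scale $h$ satisfy

$$
\Big|\frac{\lambda_j^h}{\sigma h^2}-\lambda_j\Big|+\|u_j\circ\pi_h-f_j\|_n\le C\delta^\alpha,\qquad \delta=h+\frac{\log n}{nh^d}.
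$$

Here $\pi_h$ is the ancestor map, $\|\cdot\|_n$ is the empirical $L^2$ norm, and $(\lambda_j,f_j)$ are eigenpairs of $-p^{-2}\operatorname{div}(p^2\nabla\,\cdot\,)$. This gives convergence whenever $h\to0$ and $nh^d/\log n\to\infty$. The errors are also summable over the levels. Theorem 2 uses this to show that the double cascade stays near one basis of eigenfunctions, even when eigenvalues are repeated.

The ingredient specific to cover trees is a *locking* configuration (Subsection 2.2). Once it has appeared, all later points in a small ball have the same ancestor. Some lock appears near a given location except with polynomially small probability. This reduces the tree to a medium with finite range of dependence, up to sparse defects.

Several other ideas are borrowed. Coalescence of ancestral lines across scales appears in Aldous's nearest-neighbor coloring process [1], and causal chains are standard in sequential packing [18]. We combine a variance inequality with a Meyers estimate [14], as in [11], and use the oscillating test functions of Murat and Tartar [16]. Transporting a slightly perturbed density to the sample follows [8].

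## 2 Multiscale Graphs from Random Data

### 2.1 Insertion Cover Trees and their Laplacians

A *scale* is an integer power of 2.

**Definition 2.1.** Let $z_1,\dots,z_n$ be distinct points of a metric space $(\mathbb X,\rho)$. The levels $V_s$ are defined by induction on the index. The point $z_i$ belongs to $V_s$ if, for every scale $s'\le s$, no earlier point of $V_{s'}$ is at distance at most $s'$ from it.

For $i>1$, let $s(z_i)$ be the smallest scale $s$ with $z_i\notin V_s$. The *parent* of $z_i$ is the nearest earlier point of $V_{s(z_i)}$, with ties going to the earliest. The *ancestor* $\pi_s(z)$ is the first point of $V_s$ in the sequence formed by $z$, its parent, the parent of that point, and so on.

The *past cone* of $z$ is the smallest set that contains $z$ and, with each of its points, all earlier points within distance 1.

**Lemma 2.2.**

1. *We have $V_{2s}\subset V_s$, and distinct points of $V_s$ are more than $s$ apart.*
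2. *The point $\pi_s(z)$ is no later than $z$, and $\rho(z,\pi_s(z))<2s$. Moreover $\pi_t\circ\pi_s=\pi_t$ for $t\ge s$.*
3. *Deleting points outside the past cone of $z$ does not change $\pi_1(z)$.*

*Proof.* Part 1 follows from the definition. The parent $z'$ of $z$ is earlier and satisfies $\rho(z,z')\le s(z)$ and $s(z')\ge2s(z)$, where $s(z_1)=\infty$. Summing a geometric series and using nesting gives part 2. For $s\le1$, membership in $V_s$ is decided by the earlier points within distance 1. So is the parent of any point outside $V_1$. Part 3 follows by induction along the cone. ∎

**Standing assumptions.** We assume the following throughout.

- $M$ is a closed connected smooth Riemannian manifold of dimension $d\ge1$, with geodesic distance $d_M$.
- The tree is built with a metric $\rho$ on $M$ satisfying $\rho\ge c\,d_M$ and $|\rho-d_M|\le C\,d_M^2$. Both $d_M$ and the Euclidean distance on an embedded submanifold qualify.
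- The points $X_1,\dots,X_n$, $n\ge2$, are independent with smooth positive density $p$, and are inserted in this order.
- The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing and Lipschitz, with $K(4)>0$ and $K(R)=0$ for some $R$.

**Definition 2.3.** For $v,v'\in V_h$ let

$$
m(v)=\tfrac1n\#\{i:\pi_h(X_i)=v\},\qquad
W(v,v')=m(v)m(v')K\Big(\frac{\rho(v,v')}{h}\Big)-\mathbf 1_{v=v'}\frac{m(v)K(0)}{n}.
$$

Set $\deg(v)=\sum_{v'}W(v,v')$. When all degrees are positive, define

$$
\mathcal L_hu(v)=\frac1{\deg(v)}\sum_{v'}W(v,v')\big(u(v)-u(v')\big),\qquad
\langle u,u'\rangle_h=\frac{\sum_v\deg(v)u(v)u'(v)}{\sum_v\deg(v)}.
$$

The operator $\mathcal L_h$ is self-adjoint for this inner product. Its eigenvalues are $0=\lambda_0^h\le\lambda_1^h\le\cdots$.

This is the debiased random walk Laplacian of [15, Def. 3.4]. By separation, for small $h$ the graph has $O(h^{-d})$ vertices, each with at most $(2R+2)^d$ neighbors.

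**Example 1.** The cone kernel $K(t)=\max(1-t/6,0)$ has bandwidth $6h$, while cells have radius at most $2h$. This is the ratio $1/3$ used in [15].

To describe the limit, put $Z=\int p^2$ and $\varpi=p^2/Z$, and define

$$
\Delta f=-\varpi^{-1}\operatorname{div}(\varpi\nabla f),\qquad \langle f,f'\rangle=\int_M ff'\varpi .
$$

We write $\|\cdot\|$ for the associated norm and $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues of $\Delta$. For functions on the sample, $\|f\|_n^2=\frac1n\sum_i f(X_i)^2$.

Constants $c,C$ may depend on $M,\rho,p,K$ and the number $k$ of eigenpairs. The exponent $\beta>0$ depends only on $d$ and $K$, and may decrease from line to line.

### 2.2 Locking of Ancestors

Fix a finite set $Y\subset B(0,6)\subset\mathbb R^d$ and $\eta\in(0,1/100)$ with two properties. Distinct points of $Y$ are at least $1+4\eta$ apart, and each point of $B(0,4)$ is within $1-4\eta$ of $Y$. To obtain $Y$, take a maximal subset of the closed ball of radius 5 with mutual distances at least 1. By compactness its covering radius in that ball is less than 1, so a slight dilation works.

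**Definition 2.4.** A sequence is *locked at $(x,s)$* if its first $|Y|$ points in $B(x,50s)$ consist of one point in each ball $B(x+sy,\eta s)$, $y\in Y$. We call these the *locking points*.

**Lemma 2.5.** *Suppose part of $\mathbb X$ is identified with a Euclidean ball $B(x,10)$, on which $\rho$ is within a factor $1\pm\eta$ of Euclidean distance. Suppose the rest of $\mathbb X$ is at distance more than 4 from $B(x,1)$. If a sequence is locked at $(x,s)$ for a scale $s\le1/16$, then $\pi_1$ takes one and the same value on the locking points and on all points of the sequence in $B(x,s)$.*

*Proof.* Each locking point is more than $s$ from every earlier point, so it belongs to $V_s$. Every other point of the sequence in $B(x,4s)$ comes after all locking points and is within $s$ of one of them. Such a point is not in $V_s$. By Lemma 2.2, the scale-$s$ ancestor of a point in $B(x,s)$ lies in $B(x,4s)$. It is therefore a locking point.

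The scale-$16s$ ancestor of a locking point lies in $B(x,50s)$ and is no later than that point. Hence it is also a locking point. The locking points have diameter less than $16s$, so at most one of them belongs to $V_{16s}$. All the points under consideration thus have the same ancestor at scale $16s$, and hence at scale 1. ∎

A lock can occur at any scale, and well separated scales give nearly independent chances.

**Lemma 2.6.** *Order the points of a unit-intensity Poisson process on $B(x,10)\times(0,T]$ by their time coordinate. With probability at least $1-CT^{-\beta}$, the resulting sequence is locked at $(x,s)$ for some scale $s\in[T^{-1/d},1/16]$.*

*Proof.* Fix a large integer $J\ge4$, depending only on $d$. For $1\le i\le I:=\lfloor\log_2T/(Jd)\rfloor$, put

$$
s_i=2^{-Ji},\qquad Q_i=B(x,50s_i)\times(0,s_i^{-d}].
$$

With $v_0=|B(0,50)|$, we have $|Q_i\cap Q_{i'}|=v_02^{-Jd|i-i'|}$.

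Let $N=\sum_i\mathbf 1_{Q_i}$ and $O=\{N\ge2\}$. The indices of the cylinders containing a given point form an interval, so $|\{N\ge j\}|\le Iv_02^{-Jd(j-1)}$. Let $\Sigma$ be the sum of $N$ over the Poisson points in $O$. For $J$ large,

$$
\log\mathbb Ee^{\Sigma}=\int_O(e^N-1)\le Iv_0\sum_{j\ge2}e^j2^{-Jd(j-1)}\le I/4 .
$$

Thus, except with probability $e^{-I/4}$, at least $I/2$ of the sets $Q_i\cap O$ contain no Poisson point.

Let $A_i$ be the event that $Q_i\setminus O$ contains exactly $|Y|$ points, one above each ball $B(x+s_iy,\eta s_i)$. These events are independent of one another and of the process in $O$. For $J$ large,

$$
|Q_i\cap O|\le2v_02^{-Jd}\le|B(0,\eta)|/2,
$$

and therefore $\mathbb P(A_i)\ge e^{-v_0}(|B(0,\eta)|/2)^{|Y|}=:c_1$.

If $A_i$ occurs and $Q_i\cap O$ contains no point, the sequence is locked at $(x,s_i)$. The failure probability is at most $e^{-I/4}+(1-c_1)^{I/2}\le CT^{-\beta}$. ∎

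## 3 Homogenization and Cascading

Fix $r_0\in(0,1)$ with $K(4+4r_0)>0$, and put $R_1=R+5$ and $B=B(0,R_1)$. We introduce a large parameter $L$, the size of a patch in units of $h$, and set

$$
T=L^{1/4},\qquad \ell=L^{1/2}.
$$

### 3.1 A Periodic Model

Let $\mathbb T=\mathbb R^d/(10L\mathbb Z)^d$. Take a unit-intensity Poisson process on $\mathbb T\times(0,T]$ and lift it periodically.

**Definition 3.1.** For $x\in\mathbb R^d$, let $\mathcal Z_x$ be the time-ordered sequence of Poisson points in $B(x,\ell)$. Append $x$ to this sequence, and let $\pi(x)$ be its Euclidean ancestor at scale 1. For $w\in B$ set

$$
a(x,w)=K\big(|\pi(x+w)-\pi(x)|\big).
$$

The coefficient $a$ is periodic in $x$. Since $|\pi(x)-x|<2$, it satisfies

$$
0\le a\le1,\qquad a(x,w)\ge K(4+r_0)>0\quad\text{for }|w|\le r_0. \tag{1}
$$

Its law is invariant under translations and signed permutations of the coordinates.

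We write $\operatorname{avg}$ for the normalized integral over $\mathbb T$. Norms $\|\cdot\|_q$ and the pairing $(\cdot,\cdot)$ use this normalization in $x$ and Lebesgue measure in $w$. Define

$$
D\psi(x,w)=\psi(x+w)-\psi(x),
$$

and let $P$ be the orthogonal projection of $L^2(\mathbb T\times B)$ onto the range of $D$.

For every fixed $r>0$ we have $\int_{|w|\le r}|e^{i\zeta\cdot w}-1|^2dw\asymp\min(|\zeta|^2,1)$. By Parseval's identity the range of $D$ is closed, and for $1\le N\le L$,

$$
(aD\psi,D\psi)\ge c_0\|D\psi\|_2^2,\qquad
\sum_{|\nu|\ge N}|\hat\psi(\nu)|^2\le C(L/N)^2\|D\psi\|_2^2 . \tag{2}
$$

Here Fourier modes are indexed by $\nu\in\mathbb Z^d$. All constants in this subsection depend only on $d$ and $K$.

**Lemma 3.2.** *There is $q\in(2,4)$ with the following property. For every coefficient satisfying (1) and every $F\in L^2(\mathbb T\times B)$, there is a unique $\mathcal SF$ in the range of $D$ with $P(a\,\mathcal SF)=PF$. The operator $\mathcal S$ is self-adjoint, and its norms on $L^2$ and $L^q$ are at most $C$.*

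*Proof.* We first bound $P$ on $L^4$. Let $\jmath$ be the Fourier transform of the uniform probability measure on $B$. Then $PF(\cdot,w)$ is the integral over $w'\in B$ of the Fourier multiplier

$$
\frac{(e^{i\zeta\cdot w}-1)(e^{-i\zeta\cdot w'}-1)}{2|B|\,(1-\jmath(\zeta))}
$$

applied to $F(\cdot,w')$, with the zero mode removed. Expand

$$
\frac1{1-\jmath}=1+\jmath+\dots+\jmath^{d}+\frac{\jmath^{d+1}}{1-\jmath}.
$$

The first $d+1$ terms yield convolutions with measures of bounded total variation.

The multiplier arising from the last term has derivatives of order $i$ bounded by $C|\zeta|^{-i}$ for $i\le\lfloor d/2\rfloor+1$, uniformly in $w,w'$. Near zero, this holds because the numerator is smooth and vanishes to second order, while $1-\jmath$ is smooth and comparable to $|\zeta|^2$. At infinity, it holds because $\jmath$ and its derivatives are $O(|\zeta|^{-1})$. By Mikhlin's theorem and transference [13], these derivative bounds give an $L^4$ multiplier bound on the torus that is independent of $L$. Integrating in $w'$ bounds $P$ on $L^4$.

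Let $A=P(1-a)P$. By (2), its $L^2$ norm is at most $1-c_0$. Its $L^4$ norm is at most $C$. By Riesz–Thorin interpolation, its $L^q$ norm is at most $1-c_0/2$ for some $q>2$. On the range of $P$ we have $I-A=PaP$, so $\mathcal S=(I-A)^{-1}P$ has the stated properties. ∎

For $e\in\mathbb R^d$, let $l_e(x,w)=e\cdot w$. The *corrector* $\varphi_e$ is the mean-zero function with $D\varphi_e=-\mathcal S(al_e)$. Setting $g_e=l_e+D\varphi_e$, we have

$$
(ag_e,D\psi)=0\quad\text{for all }\psi\in L^2(\mathbb T),\qquad \|g_e\|_q\le C|e|. \tag{3}
$$

Define the flux and the degree by

$$
J_e(x)=\tfrac12\int_Ba\,g_e\,w\,dw,\qquad b(x)=\int_Ba\,dw .
$$

We measure their fluctuations in the following weak norm, applied componentwise to vectors:

$$
\|F\|_*=\sup\big\{|\operatorname{avg}(F\psi)|:\ \|\psi\|_2+L\|D\psi\|_2\le1\big\}.
$$

**Lemma 3.3.** *There are deterministic $\kappa_L,b_L\in[c,C]$ such that, for $|e|=1$,*

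$$
\mathbb E\Big[L^{-2}\|\varphi_e\|_2^2+\|J_e-\kappa_Le\|_*^2+\|b-b_L\|_*^2\Big]\le CL^{-\beta}.
$$

*Proof.* Write $g=g_e$. Divide $\mathbb T$ into congruent cubes of side between $\ell$ and $2\ell$. Resample the process above one cube $Q$, and mark the new objects with primes.

The difference $a'-a$ is supported on $Q^+\times B$, where $Q^+$ is the $(\ell+R_1)$-neighborhood of $Q$. These neighborhoods have bounded overlap and normalized volume at most $CL^{-d/2}$. Put $H_Q=(a'-a)g'$. By (3) and Hölder's inequality,

$$
\|H_Q\|_2^2\le CL^{-\gamma},\qquad \gamma=\tfrac d2\big(1-\tfrac2q\big).
$$

Subtracting the equations $P(ag)=0$ and $P(a'g')=0$ gives

$$
g'-g=-\mathcal SH_Q,\qquad a'g'-ag=(I-a\mathcal S)H_Q .
$$

For deterministic $G$ it follows that

$$
|(G,g'-g)|^2\le CL^{-\gamma}\|\mathbf 1_{Q^+}\mathcal SG\|_2^2 .
$$

The same bound holds for $a'g'-ag$ with $G-\mathcal S(aG)$ in place of $\mathcal SG$, and for $a'-a$ with $G$ in its place. These three functions do not depend on $Q$ and have norm at most $C\|G\|_2$.

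The Efron–Stein inequality [6] bounds the variance of a function of independent inputs by half the sum of its expected squared changes under resampling of one input. Summing over $Q$ gives

$$
\operatorname{Var}(G,g)+\operatorname{Var}(G,ag)+\operatorname{Var}(G,a)\le CL^{-\gamma}\|G\|_2^2. \tag{4}
$$

Each Fourier coefficient of $J_e$ or $b$ is such a pairing with $\|G\|_2\le C$. If $\psi_\nu$ is the $\nu$th character and $\nu\ne0$, then

$$
\hat\varphi_e(\nu)=(D\varphi_e,D\psi_\nu)/\|D\psi_\nu\|_2^2,\qquad \|D\psi_\nu\|_2\ge c/L .
$$

Hence all Fourier coefficients of $J_e$, $b$ and $L^{-1}\varphi_e$ have variance at most $CL^{-\gamma}$. By translation invariance, their means vanish for $\nu\ne0$.

Put $b_L=\mathbb E\operatorname{avg}b$, which lies in $[c,C]$ by (1). The linear map $e\mapsto\mathbb E\operatorname{avg}J_e$ commutes with signed permutations, so it is multiplication by a scalar $\kappa_L\le C$. By (1), (3) and Jensen's inequality,

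$$
\kappa_L=\tfrac12\mathbb E(ag,g)\ge c\int_{|w|\le r_0}(e\cdot w)^2dw\ge c .
$$

Finally, split each of the three quantities in the lemma at frequency $N$. The modes $|\nu|<N$ contribute at most $CN^dL^{-\gamma}$ in expectation. The other modes contribute at most $CN^{-2}$, by (2) applied to $\varphi_e$ or to the test function in $\|\cdot\|_*$. Take $N=L^{\gamma/(d+2)}$. ∎

### 3.2 Comparison with the Data

Write $\delta(h)=h+\log n/(nh^d)$. Until Theorem 1 we assume that $L$ is large and

$$
\delta(h)\le L^{-(d+3)}. \tag{5}
$$

We first turn the graph into a pair of forms on $L^2(M)$. Partition $M$ into sets of diameter at most $h/L$ and volume at least $c(h/L)^d$. Let $\mathcal G$ be the event that the number of sample points in each set is within a factor $1\pm1/L$ of its mean. These means are at least $cL^3\log n$, and there are at most $Cn$ sets. Chernoff's bound gives $\mathbb P(\mathcal G)\ge1-C/L$.

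On $\mathcal G$, split each set into pieces of equal $p$-mass, one for each of its sample points, and let $S$ map each piece to its point. Rescale $p$ on each set so that every piece has mass $1/n$. The resulting density is $\tilde p=(1+O(1/L))p$.

The map $\Pi=\pi_h\circ S$ pushes $\tilde p$ forward to the masses $m$, and moves points by at most $(2+C/L)h$. Define

$$
\tilde W(x,y)=Z^{-1}K\big(\rho(\Pi x,\Pi y)/h\big)\,\tilde p(x)\tilde p(y),
$$

$$
\mathcal E(u,v)=\frac1{2h^{d+2}}\iint\tilde W(x,y)\,(u(y)-u(x))(v(y)-v(x))\,dx\,dy,
$$

$$
\mathcal M(u,v)=\frac1{h^d}\int u(x)v(x)\Big(\int\tilde W(x,y)\,dy-\frac{K(0)\tilde p(x)}{nZ}\Big)dx .
$$

The bounded kernel $\tilde W$ is at least $c$ when $d_M(x,y)\le2r_0h$, and vanishes when $d_M(x,y)\ge(R+\frac92)h$. In particular $\mathcal M(v,v)\asymp\|v\|^2$ and $\deg(v)\asymp h^dm(v)$.

The following is a continuum form of the block decomposition in [15, Lemma 3.13].

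**Lemma 3.4.** *On $\mathcal G$, the spectrum of $\mathcal E$ relative to $\mathcal M$ below $h^{-2}$ consists of the numbers $h^{-2}\lambda_j^h$ with $\lambda_j^h<1$. The eigenfunctions are $u\circ\Pi$, where $u$ is a corresponding eigenvector of $\mathcal L_h$.*

*Proof.* On functions $u\circ\Pi$, the quotient $\mathcal E/\mathcal M$ is $h^{-2}$ times the Rayleigh quotient of $\mathcal L_h$. Suppose instead that $v$ has $\tilde p$-mean zero on every fiber of $\Pi$. Then $\int\tilde W(x,y)v(y)\,dy=0$. Hence $v$ is orthogonal to all functions $u\circ\Pi$ for both forms, and $\mathcal E(v,v)\ge h^{-2}\mathcal M(v,v)$. These two subspaces span $L^2(M)$. ∎

For $z\in M$, identify $T_zM$ isometrically with $\mathbb R^d$ and use the chart

$$
\Phi_z(\xi)=\exp_z(h\xi),\qquad |\xi|<4L .
$$

We regard its domain also as a subset of $\mathbb T$. Up to factors $1+O(hL)$, in this chart $\rho/h$ is Euclidean distance, volume is $h^dd\xi$, and $p$ equals $p(z)$. By (5), $hL\le L^{-d-2}$.

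**Proposition 3.5.** *For each $z$, the sample can be coupled with a copy of the periodic model so that, for every $|\xi|\le3L$,*

$$
\mathbb P\big(\mathcal G\text{ holds and }\Pi(\Phi_z\xi)\ne\Phi_z(\pi(\xi))\big)\le CL^{-\beta}.
$$

*Proof.* Extend the sample to an infinite independent sequence. Its successive points in the chart are independent, and their law is within $O(hL)$ of uniform in total variation. Couple them termwise with independent uniform points. Give the latter independent Poisson arrival times, and complete the process independently on the rest of $\mathbb T$.

The number $N_0$ of arrivals in the chart up to time $T$ has mean at most $CTL^d$. The first $N_0$ points of the two sequences therefore agree except with probability $ChL\cdot TL^d\le C/L$. On $\mathcal G$, at least $L^{d+2}$ of $X_1,\dots,X_n$ fall in the chart, whereas $\mathbb P(N_0>L^{d+2})\le C/L$. We may thus assume that the Poisson points in the chart are an initial segment of the sample points there.

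Fix $\xi$. We exclude three further events.

*Absence of a lock.* By Lemma 2.6, except with probability $CT^{-\beta}$, the sequence $\mathcal Z_\xi$ is locked at $(\xi,s)$ for some $T^{-1/d}\le s\le1/16$. The full sample is then locked by the same points. Let $y$ be one of them. It lies in $B(\xi,1)$.

*A long causal chain.* Put $j=\lfloor\ell/4\rfloor$. Consider chains of $j$ Poisson points that start in $B(\xi,1)$ and have decreasing times and steps of length at most 2. Their expected number is at most $(CT)^j/j!\le C/L$, because $\ell=T^2$. If there is no such chain, then the past cone of $y$ in the full sample, for the metric $\rho/h$, is contained in $\mathcal Z_\xi$.

*A near tie.* Up to scale 1, the tree on $\mathcal Z_\xi$ is determined by comparing distances with scales $s'\le1$, and by comparing distances to competing parents. Replacing Euclidean distance by $\rho/h$ can alter a comparison only if the two quantities have ratio $1+O(hL)$. The expected number of pairs and triples for which this happens is at most

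$$
C\ell^dT^2hL\sum_{s'\le1}(s')^d+C\ell^dT^3hL\le C/L .
$$

Suppose none of these events occurs. The sample point $S(\Phi_z\xi)$ is within chart distance $2/L<s$ of $\xi$. By Lemma 2.5, $\Pi(\Phi_z\xi)$ is the ancestor of $y$ in the full sample. By Lemma 2.2(3), this is its ancestor in $\mathcal Z_\xi$ for the metric $\rho/h$. As there is no near tie, it is also its Euclidean ancestor in $\mathcal Z_\xi$. A second application of Lemma 2.5 identifies that point with $\pi(\xi)$. ∎

### 3.3 Corrected Test Functions

Choose a maximal $hL$-separated set of centers $z\in M$. Take a smooth partition of unity $\chi_z$, supported in the balls $B(z,2hL)$, with $|\nabla^i\chi_z|\le C(hL)^{-i}$ for $i\le2$. The charts at these centers have bounded overlap. With $\Lambda=(10hL)^d$, there are at most $C/\Lambda$ centers.

For $v\in L^2(M)$, let $v_z=v\circ\Phi_z$, and let $c_z$ be its mean on $\Omega=\{|\xi|\le3L\}$. Define the local energy

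$$
E_z=h^{-1}\|\mathbf 1_\Omega Dv_z\|_2,
$$

using the normalized norms of Subsection 3.1.

**Lemma 3.6.** *On $\mathcal G$,*

$$
\Lambda\sum_zE_z^2\le C\,\mathcal E(v,v),\qquad \|\mathbf 1_\Omega(v_z-c_z)\|_2\le ChLE_z . \tag{6}
$$

*Moreover, if $P_\Theta$ is the spectral projection of $\Delta$ onto $[0,\Theta]$, then*

$$
\|v-P_\Theta v\|\le C\big(\Theta^{-1/2}+hL\big)\,\mathcal E(v,v)^{1/2}. \tag{7}
$$

*Proof.* Split each $w\in B$ into $\lceil R_1/r_0\rceil$ equal steps. The lower bound on $\tilde W$ and bounded overlap give the first inequality.

For the second, write the variance on $\Omega$ as a double integral, and split each segment into $N=\lceil6L/r_0\rceil$ equal steps. Cauchy–Schwarz and a change of variables give

$$
\int_\Omega|v_z-c_z|^2\le\frac{N^{d+2}}{2|\Omega|}\int_\Omega\int_{|w|\le r_0}|Dv_z|^2,
$$

and $N^{d+2}/|\Omega|\le CL^2$.

For (7), put $\tilde v=\sum_zc_z\chi_z$. Then

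$$
v-\tilde v=\sum_z\chi_z(v-c_z),\qquad \nabla\tilde v=\sum_z(c_z-v)\nabla\chi_z .
$$

By (6), their norms are at most $ChL\,\mathcal E(v,v)^{1/2}$ and $C\,\mathcal E(v,v)^{1/2}$, respectively. Now use $\|\tilde v-P_\Theta\tilde v\|\le\Theta^{-1/2}\|\nabla\tilde v\|$. ∎

Write $\|v\|_{\mathcal E}^2=\mathcal E(v,v)+\|v\|^2$.

**Proposition 3.7.** *With probability at least $1-CL^{-\beta}$, the event $\mathcal G$ holds and there is a linear map $f\mapsto f^\sharp$ from $C^2(M)$ to $L^2(M)$ such that, for all $f$ and all $v\in L^2(M)$,*

$$
\|f^\sharp-f\|\le CL^{-\beta}\|f\|_{C^2}, \tag{8}
$$

$$
|\mathcal E(f^\sharp,v)-\kappa_L\langle\Delta f,v\rangle|\le CL^{-\beta}\|f\|_{C^2}\|v\|_{\mathcal E}, \tag{9}
$$

$$
|\mathcal M(f,v)-b_L\langle f,v\rangle|\le CL^{-\beta}\|f\|_{C^2}\|v\|_{\mathcal E}. \tag{10}
$$

*Proof.* For each center, draw a periodic model from its conditional law given the sample under the coupling of Proposition 3.5. No independence between different centers will be needed. We omit the index $z$ from the objects of the periodic model when the chart is clear.

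*Local errors.* Let $\tilde a(\xi,w)$ be $\tilde W(\Phi_z\xi,\Phi_z(\xi+w))/\varpi(z)$, multiplied by the two volume Jacobians, each divided by $h^d$. Put $U=\{|\xi|\le2L+R_1\}$.

On $\mathcal G$ the function $\tilde a$ is bounded. For fixed $(\xi,w)\in U\times B$, Proposition 3.5 and the Lipschitz property of $K$ give $|\tilde a-a|\le C/L$ outside an event of probability $CL^{-\beta}$. Define $q'$ by $1/q+1/q'=1/2$, and set

$$
\varepsilon_z=L^{-1}+\|\mathbf 1_U(\tilde a-a)\|_{q'}+\|b-b_L\|_*+\sum_e\big(L^{-1}\|\varphi_e\|_2+\|J_e-\kappa_Le\|_*\big),
$$

where $e$ runs over the coordinate vectors. Lemma 3.3 and Jensen's inequality give $\mathbb E[\mathbf 1_{\mathcal G}\varepsilon_z^2]\le CL^{-\beta}$. By Markov's inequality, after decreasing $\beta$, both $\mathcal G$ and

$$
\Lambda\sum_z\varepsilon_z^2\le CL^{-2\beta} \tag{11}
$$

hold with probability at least $1-CL^{-\beta}$. The rest of the proof is deterministic.

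Assume $\|f\|_{C^2}=1$. In the chart at $z$, put $e=\nabla f(z)$ and $\varphi_z=\varphi_e\circ\Phi_z^{-1}$. Define

$$
f^\sharp=f+h\sum_z\chi_z\varphi_z .
$$

This is linear in $f$, and (8) follows from (11).

*The energy form.* For a pair of points, let $D$ denote the difference of values and a bar their average. Then

$$
Df^\sharp=\sum_z\big[\bar\chi_z(Df+hD\varphi_z)+h\bar\varphi_zD\chi_z\big].
$$

Let $I_z$ be the contribution of the $z$th term to $\mathcal E(f^\sharp,v)$. Only pairs in $U\times B$ contribute. There $Df=h\,e\cdot w+O(h^2L)$, so the bracket equals

$$
h\big[\bar\chi g_e+O(hL)+O(|\bar\varphi_e|/L)\big].
$$

By (3) and Hölder's inequality, $\|\mathbf 1_U(\tilde a-a)g_e\|_2\le C\varepsilon_z$. Consequently

$$
I_z=\frac{\Lambda\varpi(z)}{2h}\,(ag_e,\bar\chi Dv_z)+O(\Lambda\varepsilon_zE_z). \tag{12}
$$

Put $v^\circ=v_z-c_z$. The function $\chi v^\circ$ extends by zero to $\mathbb T$. Testing (3) with it gives

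$$
(ag_e,\bar\chi Dv_z)=-(ag_e,\overline{v^\circ}D\chi).
$$

On $U\times B$,

$$
\overline{v^\circ}D\chi=v^\circ\,\nabla_\xi\chi\cdot w+O(|Dv_z|/L)+O(|v^\circ|/L^2).
$$

By (6), the remainder has $L^2$ norm at most $ChE_z/L$. Also by (6), each component $\psi$ of $v^\circ\nabla_\xi\chi$ satisfies $\|\psi\|_2+L\|D\psi\|_2\le ChE_z$. Hence

$$
\begin{aligned}
\tfrac12(ag_e,\bar\chi Dv_z)
&=-\operatorname{avg}(v^\circ\nabla_\xi\chi\cdot J_e)+O(hE_z/L)\\
&=-\kappa_L\operatorname{avg}(v^\circ\nabla_\xi\chi\cdot e)+O(h\varepsilon_zE_z).
\end{aligned} \tag{13}
$$

In the chart,

$$
\operatorname{div}(\chi_z\varpi\nabla f)=\varpi(z)h^{-1}\nabla_\xi\chi\cdot e+O(1).
$$

This remains true after multiplication by the normalized Jacobian, because the main term is $O(1/(hL))$. By (6), integrating the $O(1)$ term against $v-c_z$ costs at most $C\Lambda hLE_z\le C\Lambda\varepsilon_zE_z$. Combining this with (12) and (13) yields

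$$
I_z=-\kappa_L\int_M(v-c_z)\operatorname{div}(\chi_z\varpi\nabla f)+O(\Lambda\varepsilon_zE_z).
$$

The constant $c_z$ drops out by the divergence theorem. The main terms therefore sum to $\kappa_L\langle\Delta f,v\rangle$. Cauchy–Schwarz, (6) and (11) bound the sum of the errors, which proves (9).

*The mass form.* Put $N_z=\|\mathbf 1_\Omega v_z\|_2+hLE_z$. Then

$$
\Lambda\sum_zN_z^2\le C\|v\|_{\mathcal E}^2,\qquad \|\chi v_z\|_2+L\|D(\chi v_z)\|_2\le CN_z .
$$

The debiasing term in the density of $\mathcal M$ is $O(1/(nh^d))=O(1/L)$. Freezing $f$ at $z$, replacing $\tilde a$ by $a$, and then replacing $b$ by $b_L$, we obtain

$$
\begin{aligned}
\mathcal M(\chi_zf,v)
&=\Lambda\varpi(z)f(z)\operatorname{avg}(b\,\chi v_z)+O(\Lambda\varepsilon_zN_z)\\
&=b_L\langle\chi_zf,v\rangle+O(\Lambda\varepsilon_zN_z).
\end{aligned}
$$

Summing over $z$ proves (10). ∎

### 3.4 Convergence across Scales

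We can now compare the spectra and remove the auxiliary parameter $L$.

**Theorem 1.** *Under the standing assumptions, there are $\alpha,\sigma>0$, depending only on $d$ and $K$, with the following property. For each $k\ge1$ there is $C$ such that, for all $n\ge2$ and every scale $h$, the following hold with probability at least $1-C\delta(h)^\alpha$.*

1. *The graph has more than $k$ vertices, all degrees are positive, and every vector $u$ satisfies*
$$
C^{-1}\|u\circ\pi_h\|_n\le\|u\|_h\le C\|u\circ\pi_h\|_n .
$$
2. *For $0\le j\le k$,*
$$
\Big|\frac{\lambda_j^h}{\sigma h^2}-\lambda_j\Big|\le C\delta(h)^\alpha .
$$
3. *For any orthonormal eigenvectors $u_0,\dots,u_k$ belonging to $\lambda_0^h,\dots,\lambda_k^h$, there are orthonormal functions $f_0,\dots,f_k$ with $\Delta f_j=\lambda_jf_j$ and*
$$
\|u_j\circ\pi_h-f_j\|_n\le C\delta(h)^\alpha .
$$

*Proof.* Take any large $L$ satisfying (5), and work on the event of Proposition 3.7. Put $\epsilon=L^{-\beta}$ and $\sigma_L=\kappa_L/b_L$. We first prove the conclusions with $\sigma_L$ in place of $\sigma$ and $\epsilon$ in place of $\delta(h)^\alpha$. Let $\theta_0\le\theta_1\le\cdots$ be the min–max values of $\mathcal E/\kappa_L$ relative to $\mathcal M/b_L$.

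*Upper bound.* Let $f$ be a unit vector in the span of the first $j+1$ eigenfunctions of $\Delta$, where $j\le k$. Taking $v=f^\sharp$ in (9) first shows that $\|f^\sharp\|_{\mathcal E}\le C$. Then (8)–(10) give

$$
\mathcal E(f^\sharp,f^\sharp)/\kappa_L=\langle\Delta f,f\rangle+O(\epsilon),\qquad
\mathcal M(f^\sharp,f^\sharp)/b_L=1+O(\epsilon).
$$

In particular, $f\mapsto f^\sharp$ is injective on this span. Thus

$$
\theta_j\le\lambda_j+C\epsilon. \tag{14}
$$

By Lemma 3.4, the graph has more than $k$ vertices and $\theta_j=\lambda_j^h/(\sigma_Lh^2)$. Together with $\deg(v)\asymp h^dm(v)$, this proves part 1.

*Eigenfunctions and lower bound.* Let $v_j=u_j\circ\Pi$. By (10), $\mathcal M(1,1)=b_L+O(\epsilon)$. Hence

$$
\mathcal M(v_i,v_j)/b_L=\mathbf 1_{i=j}+O(\epsilon),\qquad c\le\|v_j\|\le\|v_j\|_{\mathcal E}\le C .
$$

By Lemma 3.4, the eigenvalue equation for $v_j$ may be tested against $f^\sharp$. Using (8)–(10), we get

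$$
|\langle(\Delta-\theta_j)f,v_j\rangle|\le C\epsilon\|f\|_{C^2}\qquad\text{for all }f\in C^2(M).
$$

For $\Theta\ge1$, elliptic regularity and Sobolev embedding give $\|f\|_{C^2}\le C\Theta^{d+2}\|f\|$ on the range of $P_\Theta$. Together with (7), this yields

$$
\|(\Delta-\theta_j)P_\Theta v_j\|\le C\epsilon\,\Theta^{d+2},\qquad
\|v_j-P_\Theta v_j\|\le C(\Theta^{-1/2}+hL).
$$

Choose $\Theta=\epsilon^{-1/(2d+4)}$. After decreasing $\beta$, both right-hand sides are at most $C\epsilon$.

The spectrum of $\Delta$ is discrete and $\theta_j$ is bounded. So $\theta_j$ is within $C\epsilon$ of an eigenvalue $\lambda^{(j)}$, and $v_j$ is within $C\epsilon$ of an eigenfunction $F_j$ belonging to it. By (10),

$$
\langle F_i,F_j\rangle=\mathcal M(F_i,v_j)/b_L+O(\epsilon)=\mathbf 1_{i=j}+O(\epsilon).
$$

Thus $F_0,\dots,F_j$ are linearly independent. For small $\epsilon$ their eigenvalues are nondecreasing, so $\lambda^{(j)}\ge\lambda_j$. By (14), equality holds.

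Orthonormalizing the $F_j$ within each eigenspace produces $f_j$ with $\|v_j-f_j\|\le C\epsilon$. The map $S$ transports $\tilde p$ to the empirical measure and moves points by at most $h/L$. Since the $f_j$ are uniformly Lipschitz, $\|u_j\circ\pi_h-f_j\|_n\le C\epsilon$.

*The constant $\sigma$.* The numbers $\sigma_L\in[c,C]$ depend only on $L$, $d$ and $K$. Given large $L$ and $L'$, apply what has been proved to the flat unit torus with uniform density. Choose $h$ and $n$ so that (5) holds for both parameters. With positive probability, both estimates hold for the same number $\lambda_1^h$. Therefore

$$
|\sigma_L-\sigma_{L'}|\le C\big(L^{-\beta}+(L')^{-\beta}\big).
$$

It follows that $\sigma_L$ has a limit $\sigma=\sigma(d,K)>0$, with $|\sigma_L-\sigma|\le CL^{-\beta}$.

Finally, take $L=\delta(h)^{-1/(d+3)}$ and $\alpha=\beta/(d+3)$. If this $L$ is not large, the assertion is vacuous once $C$ is increased. ∎

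**Remark 1.** The quantity $\log n/(nh^d)$ reflects a real obstruction. A sample point with no other point within $Rh$ becomes a vertex of degree zero. Such points appear when $nh^d$ is a small multiple of $\log n$ (see [17]).

It remains to follow individual vectors through the tower. We use the double cascade of [15, Alg. 2], with grouping by eigenvalue ratios.

**Definition 3.8.** Fix $k\ge1$, a threshold $\tau>0$, and scales $h_1\le h_0$. At each scale, group the indices $1,\dots,k$ by joining $j$ to $j+1$ whenever $\lambda_{j+1}^h<(1+\tau)\lambda_j^h$.

The *double cascade* starts from orthonormal eigenvectors $w_1^{h_0},\dots,w_k^{h_0}$ belonging to $\lambda_1^{h_0},\dots,\lambda_k^{h_0}$. For $h>h_1$, regard $w_j^h\circ\pi_h$ as a vector on $V_{h/2}$. Its orthogonal projection, for $\langle\cdot,\cdot\rangle_{h/2}$, onto the span of the eigenvectors in the group of $j$ is $w_j^{h/2}$.

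**Theorem 2.** *Under the standing assumptions, suppose $\lambda_k<\lambda_{k+1}$. Suppose also that $1+\tau<\lambda_{j+1}/\lambda_j$ whenever $1\le j<k$ and $\lambda_j\ne\lambda_{j+1}$. Put $\bar\delta=\delta(h_0)+\delta(h_1)$. With probability at least $1-C\bar\delta^\alpha$, there are linearly independent functions $f_1,\dots,f_k$ such that*

$$
\Delta f_j=\lambda_jf_j,\qquad |\langle f_i,f_j\rangle-\mathbf 1_{i=j}|\le C\bar\delta^\alpha,
$$

*and, simultaneously for all scales $h_1\le h\le h_0$,*

$$
\|w_j^h\circ\pi_h-f_j\|_n\le C\delta(h)^\alpha .
$$

*The constant may depend on $\tau$, but not on $n$, $h_0$ or $h_1$.*

*Proof.* Both terms of $\delta(h)$ are geometric in the level, so $\sum_{h_1\le h\le h_0}\delta(h)^\alpha\le C\bar\delta^\alpha$. Hence, with the stated probability, Theorem 1 holds at all these scales. We may assume that $\bar\delta$ is small. The groups are then exactly the multiplicity classes of $\lambda_1,\dots,\lambda_k$.

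Fix $j$, and let $F$ be the eigenspace of $\lambda_j$. Since $\lambda_k<\lambda_{k+1}$, Theorem 1 gives an isometry $U_h$ from $F$ onto the span of the corresponding group, with

$$
\|(U_hf)\circ\pi_h-f\|_n\le C\delta(h)^\alpha\|f\| .
$$

Write $w_j^h=U_hf_j^h$. The projection at scale $h/2$ is a contraction and fixes $U_{h/2}f_j^h$. Using part 1 of Theorem 1, the identity $\pi_h\circ\pi_{h/2}=\pi_h$, and $\delta(h/2)\le2^d\delta(h)$, we obtain

$$
\|f_j^{h/2}-f_j^h\|
\le\big\|(U_hf_j^h)\circ\pi_h-U_{h/2}f_j^h\big\|_{h/2}
\le C\delta(h)^\alpha\|f_j^h\|. \tag{15}
$$

Consequently $\|f_j^h\|\le2$ and $\|f_j^h-f_j^{h_0}\|\le C\bar\delta^\alpha$ at every scale.

Let $h_*$ minimize $\max\{h,\log n/(nh^d)\}$ among the scales in $[h_1,h_0]$, and put $f_j=f_j^{h_*}$. This maximum is comparable to $\delta(h)$. Apart from at most one step, it decreases geometrically as $h$ moves toward $h_*$. Summing (15) therefore gives $\|f_j^h-f_j\|\le C\delta(h)^\alpha$, which proves the estimate at scale $h$.

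The functions $f_j^{h_0}$ are orthonormal. This gives the bound on the inner products and, for small $\bar\delta$, linear independence. ∎

## 4 Discussion and Conclusion

For independent samples from a smooth positive density on a closed manifold, the insertion cover tree gives a spectrally consistent tower with dyadic steps and bounded degree. The number of data points represented by a typical vertex grows, while its number of neighbors does not. The entire tower down to a small scale $h_1$ has $O(h_1^{-d})$ edges, however large the sample is.

The descendant weights of [15] are central to the argument. Points inserted late may still become vertices at a coarse level, and we never bound how often this happens. Locking shows that most of the mass has an early ancestor, and the weights make that sufficient.

The result has limits. The exponent $\alpha$ comes from the probability of a lock and from a Meyers estimate, and the value given by the proof is very small. We do not claim that it is optimal, or that it gives better accuracy per edge than methods of growing degree. The constant $\sigma$ is defined through a cell problem and is not computed, although eigenvectors and eigenvalue ratios do not involve it. The random insertion order is used essentially, and the theorems say nothing about sorted input, manifolds with boundary, or higher Hodge Laplacians. Sharp rates of the kind known for Poisson clouds [3] appear to require a much finer understanding of dependence within the tree.
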